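\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\oby}{\tilde{\mathbf{y}}}
\newcommand{\tT}{\tilde{\Theta}}
\newcommand{\risk}{\bar{\varepsilon}}
\newcommand{\G}{\mathcal{G}}

\title{A Short Proof of the Oracle Inequality for\\ Finite Mixture Regression with Heterogeneous Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{Hermit} is a penalized finite mixture regression model for several incomplete targets of mixed type. Its main guarantee, due to Liang, Chen, Lin, Zhang and Wang, is an oracle inequality for excess risk and false selection in high dimensions. We give a short, self-contained proof that 1) keeps the $\ell_1$ distance to the true parameter inside the supremum of the empirical process, 2) replaces that process by a linear Gaussian one in a single elementary step, and 3) concludes with a union bound and Markov's inequality. It uses no entropy bound, chaining, symmetrization, concentration inequality for suprema, or peeling. It also gives a smaller constant, a smaller admissible tuning parameter and a higher probability. We make explicit two hypotheses on which the original proof relies, and show that the statement is false without them.
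\end{abstract}

\section{Introduction}

An oracle inequality says that a penalized estimator, fitted with far more features than samples, does nearly as well as if the relevant features were known; see, e.g., \citet{bickel2009}. For \emph{Finite Mixture Regression} (FMR), such an inequality was proved by \citet{stadler2010}. \citet{liang2020} carried it over to their \textsc{Hermit} model, in which continuous, binary and count targets share one latent clustering and may be partly missing. Their main result, Theorem~1 of that paper, bounds both the Kullback--Leibler risk of the lasso-type estimator and the total size of its falsely selected coefficients.

Most of the work lies in one step. The fluctuation of the log-likelihood has to be bounded, at all parameters at once, by a small multiple of the $\ell_1$ distance to the true parameter. Three features of the model make this laborious.
\begin{itemize}
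\item \emph{Non-convexity}. The estimator cannot be localized by a convexity argument. The usual remedy is peeling: one proves an exponential tail bound on each of many $\ell_1$ balls and adds the bounds up.
\item \emph{Multiple Predictors}. Each observation depends on several linear predictors, so the scalar contraction inequality does not apply directly.
\item \emph{Unbounded Scores}. Gaussian and Poisson targets give unbounded Lipschitz constants, so the process is split into a truncated part and a remainder.
\end{itemize}

We show that one comparison of expectations deals with all three. The proof has the following parts.
\begin{itemize}
\item We subtract the desired multiple of the $\ell_1$ distance \emph{before} taking the supremum. This leaves a single nonnegative random variable to control.
\item We replace each centered log-likelihood term by a linear Gaussian term, without changing the subtracted distance (Lemma~\ref{lem:compare}). The argument takes a few lines, needs no symmetry, and allows random, unbounded Lipschitz constants.
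\item For the linear process, the supremum is exactly zero outside an event of probability $O(n^{-6})$. Its expectation is therefore so small that Markov's inequality suffices (Lemma~\ref{lem:event}).
\end{itemize}
The oracle inequality then follows from one chain of inequalities.

The original proof relies on two hypotheses that its printed statement omits: the columns of the design are normalized, and the constant $c_0$ is a margin constant for the whole parameter set. We state both. Neither can be dropped, as the examples in Section~\ref{sec:examples} show.

Section~\ref{sec:related} reviews earlier proofs. Section~\ref{sec:model} recalls the model, and Section~\ref{sec:theory} states the results. The examples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes. The complete proof of the main theorem is in Appendices~\ref{app:process}--\ref{app:main}.

\section{Background \& Related Work}\label{sec:related}

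\citet{stadler2010} control the empirical process by truncation, an entropy bound for $\ell_1$ balls, chaining and peeling. \citet{liang2020} adapt these steps to multivariate responses with heavier tails. \citet{vandegeer2013} showed that the extra logarithmic factor caused by the entropy bound is unnecessary. Her proof combines symmetrization, a multivariate contraction theorem derived from majorizing measures, Massart's deviation inequality, and peeling. \citet{maurer2016}, extending a method of \citet{meir2003}, gave an elementary proof of vector contraction. Inserting his inequality into van de Geer's argument gives the simplest route that we know from the literature, and it still has all four steps.

Other works treat related settings. \citet{vandegeer2007} avoids chaining and peeling for convex losses. \citet{chi2010} handles several linear predictors by symmetrization, comparison and concentration, assuming bounded Lipschitz derivatives; the resulting bound involves the $\ell_1$ diameter of the parameter set. \citet{beyhum2022} verify a similar increment bound for bounded non-convex losses of one linear predictor. \citet{devijver2014} and \citet{nguyen2020} obtain slow-rate inequalities for mixtures without margin or eigenvalue conditions.

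Our proof borrows several ideas. Localizing through a negative term inside the supremum is the principle of offset Rademacher complexities \citep{liang2015,foster2015}. Replacing one summand at a time, while the others are held fixed as an arbitrary function, is the standard way to prove contraction inequalities \citep{ledoux1991,meir2003}. \citet{maurer2016} adds the device of writing a Euclidean norm as an average of linear forms. Up to its constant, Lemma~\ref{lem:compare} could also be derived from symmetrization and his one-step lemma. Contraction without symmetrization, for centered scalar multipliers, appears in \citet{khribch2026}. We use the restricted eigenvalue condition in a cone-free form like that of \citet{decastro2013}.

Our contribution consists of two observations. Centering at a maximizer of the fixed function proves the comparison directly. With the $\ell_1$ distance as offset, that comparison makes both concentration and peeling unnecessary.

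\section{Model Formulation and Estimation Criterion}\label{sec:model}

There are $n$ independent samples, $m$ targets and $k$ mixture components. The feature vectors $\x_i\in\R^d$ and the sets $\Omega_i\subset\{1,\ldots,m\}$ of observed targets are fixed. The response $\oby_i=(y_{ij})_{j\in\Omega_i}$ has density
\begin{equation}\label{eq:model}
f(\oby_i\mid\x_i,\theta)=\sum_{r=1}^k\pi_r\prod_{j\in\Omega_i}
\exp\Bigl\{\frac{y_{ij}\varphi_{ijr}-b_j(\varphi_{ijr})}{a_j(\phi_{jr})}+c_j(y_{ij},\phi_{jr})\Bigr\},
\qquad \varphi_{ijr}=\langle\x_i,\beta_{jr}\rangle .
\end{equation}
Write $\theta=(\beta,\eta)$. Here $\beta\in\R^{dmk}$ collects the regression coefficients, and $\eta$ collects the logarithms of the unknown dispersions $\phi_{jr}$ and of the free weights $\pi_1,\ldots,\pi_{k-1}$. The log-density $\ell_i(\theta)=\log f(\oby_i\mid\x_i,\theta)$ depends on $\theta$ through the \emph{linear} map
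\[
\psi_i(\theta)=(\varphi_i(\beta),\eta),\qquad
\varphi_i(\beta)=(\varphi_{ijr})_{j\in\Omega_i,\,r\le k}.
\]
Fix an integer $q\ge(2m+1)k$. Then $\psi_i(\theta)$ has at most $q$ coordinates and $\theta$ has at most $qd$.

As in the analysis of \citet{liang2020}, the parameter ranges over a set
\[
\tT\subset\{\theta:\ \max_i\|\psi_i(\theta)\|_\infty\le K\}
\]
that contains the true value $\theta_0=(\beta_0,\eta_0)$. The lasso-type estimator is any
\begin{equation}\label{eq:estimator}
\hat\theta=(\hat\beta,\hat\eta)\in\operatorname*{arg\,min}_{\theta\in\tT}
\Bigl\{-\frac1n\sum_{i=1}^n\ell_i(\theta)+\lambda\|\beta\|_1\Bigr\}.
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

Following \citet{liang2020}, we hold $m$ and $k$ fixed and let $d$ be arbitrary. Their side condition $\sqrt{mk}\lesssim n/M_n$ is then automatic. Throughout, the columns of the design are normalized: for a constant $B\ge1$,
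\begin{equation}\label{eq:columns}
\frac1n\sum_{i=1}^n x_{il}^2\le B^2,\qquad l=1,\ldots,d.
\end{equation}
This is implicit in their entropy bound, which contains no factor for the scale of the design. The phrase ``$n$ large enough'' and the symbol $O(\cdot)$ refer only to $m,k,q,K,B$ and the constants in the hypotheses on the density. They involve no dependence on $d$, $s$, $\kappa$ or $\lambda$.

\subsection{Notations and Conditions on the Conditional Density}

The excess risks and the empirical norms are
\begin{gather*}
\varepsilon_i(\theta)=\E[\ell_i(\theta_0)-\ell_i(\theta)],\qquad
\risk(\theta\mid\theta_0)=\frac1n\sum_{i=1}^n\varepsilon_i(\theta),\\
\|\varphi(\beta)\|_{Q_n}^2=\frac1n\sum_{i=1}^n\|\varphi_i(\beta)\|_2^2,\qquad
\|\psi(\theta)\|_{Q_n}^2=\|\varphi(\beta)\|_{Q_n}^2+\|\eta\|_2^2 .
\end{gather*}

\begin{condition}\label{con:lip}
There are nonnegative functions $G_i$ of $\oby_i$ such that, for all $i$ and all $\theta,\theta'\in\tT$,
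\[
|\ell_i(\theta)-\ell_i(\theta')|\le G_i\,\|\psi_i(\theta-\theta')\|_1 .
\]
\end{condition}

\begin{condition}\label{con:tail}
There are constants $c_2>0$ and $c_1,c_3,c_4,c_5\ge0$ such that, for all $i$ and all $M>c_4$,
\[
\E[G_i^2\,1\{G_i>M\}]\le\bigl[c_3(M/c_2)^{2+3/c_1}+c_5\bigr]^2\exp\{-2(M/c_2)^{1/c_1}\}.
\]
For $c_1=0$, the bounded case, this is read as $G_i\le c_2$.
\end{condition}

\begin{condition}\label{con:margin}
There is a constant $c_0>0$ such that, for all $\theta\in\tT$,
\begin{equation}\label{eq:margin}
\|\psi(\theta-\theta_0)\|_{Q_n}^2\le c_0^2\,\risk(\theta\mid\theta_0).
\end{equation}
\end{condition}

The numbering matches that of \citet{liang2020}. Condition~\ref{con:lip} is their bound on the score, in the mean value form in which their entropy lemma applies it. Condition~\ref{con:tail} is the second of their two tail bounds; we do not need the first.

Condition~\ref{con:margin} needs a comment. The printed version asks only that the Fisher information matrices $I_i$, taken with respect to $\psi_i$ at $\theta_0$, have eigenvalues above $c_0^{-2}$. Their appendix invokes it as inequality \eqref{eq:margin}; see the proof of their Theorem~3. This is also the meaning of $c_0$ in \citet{stadler2010}, to which they refer for the proof of their Theorem~1. To keep the two constants apart, we write $c_F$ for the Fisher constant. The next lemma relates them. It is essentially Lemma~1 of \citet{stadler2010}, and we include a proof.

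\begin{lemma}\label{lem:margin}
Suppose that all eigenvalues of all $I_i$ are at least $c_F^{-2}$. Suppose also that, on a ball of fixed radius around $\psi_i(\theta_0)$, the log-density has continuous third derivatives, dominated by a random variable whose mean is at most a constant. Then there is a constant $\rho>0$ with the following properties.

\noindent(a) Inequality \eqref{eq:margin} holds with $c_0^2=\frac83c_F^2$ whenever $\max_i\|\psi_i(\theta-\theta_0)\|_2\le\rho$.

\noindent(b) Assume identifiability: for a constant $\alpha>0$, we have $\varepsilon_i(\theta)\ge\alpha$ whenever $\theta\in\tT$ and $\|\psi_i(\theta-\theta_0)\|_2>\rho$. Then Condition~\ref{con:margin} holds with $c_0^2=\max\{\frac83c_F^2,\,4qK^2/\alpha\}$.
\end{lemma}

The smoothness assumption holds for Gaussian, Bernoulli and Poisson targets with true weights bounded away from zero, since the third derivatives are then bounded by a polynomial in $\|\oby_i\|_\infty$.

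Put $M_n=c_2(\log n)^{c_1}$. The tuning level of \citet{liang2020} and ours are, respectively,
\[
\lambda_0=\sqrt{mk}\,M_n\log n\,\sqrt{\frac{\log(d\vee n)}{n}},\qquad
\lambda_*=23\cdot4^{c_1}qB\,M_n\sqrt{\frac{\log(d\vee n)}{n}} .
\]
The ratio $\lambda_0/\lambda_*$ is a constant times $\log n$, so $\lambda_0\ge\lambda_*$ for $n$ large enough.

\subsection{Results for the Lasso-Type Estimator}

Let $S$ be the support of $\beta_0$ and $s=|S|$. If $S$ is empty we set $s=1$, since $\eta$ still has to be estimated.

\begin{condition}[Restricted eigenvalue]\label{con:re}
There is $\kappa\ge1$ such that $\|w_S\|_2\le\kappa\|\varphi(w)\|_{Q_n}$ for every $w\in\R^{dmk}$ with $\|w_{S^c}\|_1\le6\|w_S\|_1$.
\end{condition}

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{con:lip}--\ref{con:re}, and let $n$ be large enough. With probability at least $1-1/n$, for all $\tau\ge\lambda_*$ and all $\lambda\ge2\tau$, the estimator \eqref{eq:estimator} satisfies
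\begin{equation}\label{eq:main}
\risk(\hat\theta\mid\theta_0)+2(\lambda-\tau)\|\hat\beta_{S^c}\|_1
\le\tfrac32(\lambda+\tau)^2\kappa^2c_0^2s .
\end{equation}
In particular, for all $T>1$ and $\lambda>2T\lambda_0$,
\begin{equation}\label{eq:original}
\risk(\hat\theta\mid\theta_0)+2(\lambda-T\lambda_0)\|\hat\beta_{S^c}\|_1
\le4(\lambda+T\lambda_0)^2\kappa^2c_0^2s .
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is the conclusion of Theorem~1 of \citet{liang2020}, where it is asserted with the smaller probability $1-c\exp\{-(\log n)^2\log(d\vee n)/c\}-1/n$. The room between $\frac32$ and $4$ also lets us recover it with the Fisher constant itself in two natural situations.

\begin{corollary}\label{cor:fisher}
Assume Conditions~\ref{con:lip}, \ref{con:tail} and \ref{con:re}, and the eigenvalue and smoothness assumptions of Lemma~\ref{lem:margin}. Suppose that either

\noindent(a) $\max_i\|\psi_i(\theta-\theta_0)\|_2\le\rho$ on $\tT$, or

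\noindent(b) identifiability holds and $\kappa^2s\lambda\,(1\vee\max_i\|\x_i\|_\infty)\to0$.

\noindent Let $T>1$ and $\lambda>2T\lambda_0$. Then, from some $n$ on, \eqref{eq:original} holds with $c_F$ in place of $c_0$, with probability at least $1-1/n$.
\end{corollary}

Consistency needs neither the margin nor the restricted eigenvalue condition.

\begin{theorem}\label{thm:slow}
Assume Conditions~\ref{con:lip} and \ref{con:tail}, and let $n$ be large enough. With probability at least $1-1/n$, for all $\lambda\ge\lambda_*$,
\[
\risk(\hat\theta\mid\theta_0)\le2\lambda\|\beta_0\|_1+2K\sqrt q\,\lambda_*+1/n .
\]
\end{theorem}

If $\lambda$ is a constant multiple of $\lambda_0$ and $\lambda_0(1+\|\beta_0\|_1)\to0$, the right side tends to zero. This gives Theorem~2 of \citet{liang2020}.

\subsection{Results for the Group-Lasso Type Estimator}

Partition the coordinates of $\beta$ into groups $\G_1,\ldots,\G_P$, and put $\|\beta\|_\G=\sum_p\|\beta_{\G_p}\|_2$. Here $S$ denotes the union of the groups on which $\beta_0$ is not zero, and $s$ their number (again at least $1$).

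\begin{theorem}\label{thm:group}
Suppose that every group has at most $q$ elements. Then Theorems~\ref{thm:main} and \ref{thm:slow} remain true when $\|\cdot\|_1$ is replaced by $\|\cdot\|_\G$ in \eqref{eq:estimator}, in Condition~\ref{con:re} and in the conclusions.
\end{theorem}

This covers the shared feature selection penalty of \textsc{Hermit}, whose groups have $m$ elements. Theorem~3 of \citet{liang2020} is stated for arbitrary groups, but Example~\ref{ex:scale} shows that their size must be limited.

\section{Examples}\label{sec:examples}

The examples below explain the form of our hypotheses. They are not used in the proofs. In each, $m=1$, the dispersion is known and equal to $1$, and $T$ is fixed. The score is bounded by $|y_i|+C$, which has all exponential moments. Hence Conditions~\ref{con:lip} and \ref{con:tail} hold with $c_1=c_2=1$, and so do their printed versions.

\begin{example}[Fisher information alone gives no bound]\label{ex:ident}
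Take a Gaussian target, $k=d=2$, $n$ even, $\x_i=(1,(-1)^i)$ and $\lambda=3T\lambda_0$. Let $\tT$ be given by $|\varphi_{i1r}|\le2$ and $\pi_1,\pi_2\ge e^{-2}$. For $l=1,2$, let $\theta^{(l)}$ have equal weights and coefficient vectors $e_l$ and $-e_l$, where $e_l$ is the $l$th unit vector. Under either parameter, the $y_i$ are independent with law $\frac12N(1,1)+\frac12N(-1,1)$. Condition~\ref{con:re} holds with $\kappa=1$. The Fisher information is nonsingular, because the functions $(y-1)e^{y}$, $(y+1)e^{-y}$ and $e^y-e^{-y}$ are linearly independent.

Suppose that \eqref{eq:original} held for both parameters, with some fixed $c_0$ and probability tending to one. Their supports are disjoint, so both $\|\hat\beta\|_1$ and $\risk(\hat\theta\mid\theta^{(1)})$ would tend to zero in probability. The first limit makes all fitted densities converge to $N(0,1)$ in total variation. By Pinsker's inequality, this contradicts the second. Relabeling the components does not help, since it preserves each support.
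\end{example}

\begin{example}[Even with identifiability, $c_0$ cannot always be $c_F$]
Take a Poisson target, $k=d=1$, $\x_i=1$, $\beta_0=6$, $\tT=[-7,7]$ and $\lambda=e^6$. Then $\hat\beta=0$ whenever the sample mean satisfies $|\bar y-1|\le e^6$, which has probability tending to one. The excess risk is then $5e^6+1$. The Fisher information is $e^6$, so $c_F^2=1.1e^{-6}$ is admissible. With this value in place of $c_0^2$, the right side of \eqref{eq:original} tends to $4.4e^6$.
\end{example}

\begin{example}[Column norms and group sizes]\label{ex:scale}
Take a Gaussian target, $k=1$, $d=n$, $\beta_0=e_1$ and $\lambda=3T\lambda_0$. Let the design matrix $X$ have orthogonal columns. The first is the all-ones vector $\mathbf 1$, and the others have norm $H\sqrt n$. Let $\tT=\{\beta:\|X\beta\|_\infty\le2\}$. Use either the lasso with $H=n$, or a single group with $H=1$. In both cases Conditions~\ref{con:margin} and \ref{con:re} hold with $c_0^2=2$ and $\kappa=s=1$, and the penalty is at most $4\lambda$ on $\tT$.

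Let $y^c$ be the projection of $y$ onto $[-2,2]^n$. Comparing $\hat\beta$ with $X^{-1}y^c$ gives
\[
\|X\hat\beta-y^c\|_2^2\le\|X\hat\beta-y\|_2^2-\|y^c-y\|_2^2\le8n\lambda .
\]
Thus the excess risk $\|X\hat\beta-\mathbf 1\|_2^2/(2n)$ tends in probability to $\E(y_1^c-1)^2/2>0$, whereas the right side of \eqref{eq:original} tends to zero.
\end{example}

\section{Discussions \& Conclusions}\label{sec:conclusion}

The oracle inequality for \textsc{Hermit} follows from one comparison lemma, the Gaussian tail bound and Markov's inequality. The mixture form \eqref{eq:model} plays no role in the argument. What matters is that each loss term is Lipschitz in a bounded, low-dimensional linear image of the parameter, so the proof applies to other non-convex losses of that kind. Like the original theorem, the result concerns global minimizers with $m$ and $k$ fixed. It says nothing about local minimizers that an EM algorithm may return.

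\appendix

\section{The Empirical Process}\label{app:process}

For $\theta\in\tT$, define the centered variables
\[
Z_i(\theta)=\frac{\ell_i(\theta)-\ell_i(\theta_0)+\varepsilon_i(\theta)}{n},
\]
and put
\[
D=\sup_{\theta\in\tT}\Bigl\{\sum_{i=1}^nZ_i(\theta)-\frac{\lambda_*}{\sqrt q}\|\theta-\theta_0\|_1\Bigr\},
\qquad \mathcal T=\{D\le1/n\}.
\]
Taking $\theta=\theta_0$ shows that $D\ge0$. By Condition~\ref{con:lip},
\begin{equation}\label{eq:Zlip}
|Z_i(\theta)-Z_i(\theta')|\le L_i\|\psi_i(\theta-\theta')\|_2,
\qquad L_i=\frac{\sqrt q\,(G_i+\E G_i)}{n}.
\end{equation}
In particular the $Z_i$ are continuous, so the supremum may be taken over a countable dense subset of $\tT$ that contains $\theta_0$.

\section{Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:compare}
Let $A$ be a real function and $u_1,\ldots,u_n$ vector-valued functions on a finite set, all deterministic. Let $(Z_i,L_i)$, $i\le n$, be independent pairs, where $Z_i$ is a random function on that set, $L_i\ge0$ is integrable, and
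\[
\E Z_i(t)=0,\qquad |Z_i(t)-Z_i(t')|\le L_i\|u_i(t)-u_i(t')\|_2\qquad\text{for all }t,t'.
\]
Let $g_1,\ldots,g_n$ be standard Gaussian vectors, independent of each other and of the pairs. Then
\[
\E\max_t\Bigl\{A(t)+\sum_{i=1}^nZ_i(t)\Bigr\}
\le\E\max_t\Bigl\{A(t)+3\sum_{i=1}^nL_i\langle g_i,u_i(t)\rangle\Bigr\}.
\]
\end{lemma}

\begin{proof}
First let $n=1$, and drop the index. Let $t_*$ maximize $A$. The variables $Z(t_*)$ and $L\langle g,u(t_*)\rangle$ have mean zero, so replacing $Z$ by $Z-Z(t_*)$ and $u$ by $u-u(t_*)$ changes neither side. We may thus assume $Z(t_*)=0$ and $u(t_*)=0$.

Let $F$ be the maximum on the right, and fix $t$. Evaluating at $t$ gives $F\ge A(t)+3L\langle g,u(t)\rangle$, and evaluating at $t_*$ gives $F\ge A(t_*)\ge A(t)$. Hence
\[
F\ge A(t)+3L\langle g,u(t)\rangle_+ .
\]
The positive part of a standard normal variable has mean $1/\sqrt{2\pi}>1/3$. Averaging over $g$ alone therefore gives
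\[
\E_gF\ge A(t)+L\|u(t)\|_2\ge A(t)+Z(t).
\]
Now maximize over $t$ and take expectations.

For general $n$, replace $Z_i$ by $3L_i\langle g_i,u_i\rangle$ for $i=1,\ldots,n$ in turn. At step $i$, condition on $(Z_j,L_j,g_j)_{j\ne i}$, absorb the other summands into $A$, and apply the case $n=1$.
\end{proof}

\begin{lemma}\label{lem:event}
Under Conditions~\ref{con:lip} and \ref{con:tail}, $\Prob(\mathcal T)\ge1-1/n$ for $n$ large enough.
\end{lemma}

\begin{proof}
Take $L_i$ from \eqref{eq:Zlip} and $g_i$ as in Lemma~\ref{lem:compare}. Since $\psi_i$ is linear, there is a random vector $W$ with
\[
\langle W,\theta\rangle=3\sum_{i=1}^nL_i\langle g_i,\psi_i(\theta)\rangle\qquad\text{for all }\theta .
\]
Let $\mathcal E=\{\|W\|_\infty>\lambda_*/\sqrt q\}$ and $U=6K\sum_iL_i\|g_i\|_1$. For every $\theta\in\tT$,
\[
\langle W,\theta-\theta_0\rangle-\frac{\lambda_*}{\sqrt q}\|\theta-\theta_0\|_1\le U\,1_{\mathcal E}.
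\]
Off $\mathcal E$ this is H\"older's inequality, and on $\mathcal E$ it follows from $\|\psi_i(\theta-\theta_0)\|_\infty\le2K$. Apply Lemma~\ref{lem:compare} with $A(\theta)=-\lambda_*\|\theta-\theta_0\|_1/\sqrt q$ and $u_i(\theta)=\psi_i(\theta-\theta_0)$, on finite sets that contain $\theta_0$ and increase to a dense subset of $\tT$. Monotone convergence and Cauchy--Schwarz give
\begin{equation}\label{eq:ED}
\E D\le\E[U1_{\mathcal E}]\le(\E U^2)^{1/2}\,\Prob(\mathcal E)^{1/2}.
\end{equation}
Condition~\ref{con:tail}, at the level $c_4+1$, gives $\E G_i^2=O(1)$. So $\E U^2=O(1)$, by independence and Minkowski's inequality.

It remains to bound $\Prob(\mathcal E)$. Let $M=4^{c_1}M_n=c_2(4\log n)^{c_1}$. If $c_1>0$, then $M\to\infty$, and Condition~\ref{con:tail} bounds $\Prob(G_i>M)$ by $n^{-8}$ times a fixed power of $\log n$. If $c_1=0$, then $G_i\le M$. In both cases, for $n$ large enough,
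\[
\max_i\E G_i\le M,\qquad \Prob(\max_iG_i>M)\le n^{-6}.
\]
Condition on data for which $\max_iG_i\le M$, so that $L_i\le2\sqrt q\,M/n$. Each of the at most $qd$ coordinates of $W$ has the form $3\sum_iL_iv_i\xi_i$. Here the $\xi_i$ are independent standard normal, $v_i=x_{il}1\{j\in\Omega_i\}$ for the $l$th entry of $\beta_{jr}$, and $v_i=1$ for an entry of $\eta$. By \eqref{eq:columns}, the coordinate is centered Gaussian with variance at most $\sigma^2=36qM^2B^2/n$. Since $23^2>14\cdot36$, we have $\lambda_*^2/q\ge14\sigma^2\log(d\vee n)$. The Gaussian tail bound and a union bound yield
\[
\Prob(\mathcal E)\le n^{-6}+2qd\,(d\vee n)^{-7}\le(2q+1)\,n^{-6}.
\]
By \eqref{eq:ED}, $\E D=O(n^{-3})$. As $D\ge0$, Markov's inequality gives $\Prob(D>1/n)=O(n^{-2})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work on $\mathcal T$, which has the required probability by Lemma~\ref{lem:event}. Write $w=\hat\beta-\beta_0$, $h=\hat\eta-\eta_0$ and $\risk=\risk(\hat\theta\mid\theta_0)$. Note that $\|\hat\theta-\theta_0\|_1/\sqrt q\le\|w\|_1+\|h\|_2$. Comparing the criterion \eqref{eq:estimator} at $\hat\theta$ and at $\theta_0$, we get, for any $\tau\ge\lambda_*$,
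\begin{equation}\label{eq:basic}
\risk+\lambda\|\hat\beta\|_1-\lambda\|\beta_0\|_1\le\sum_{i=1}^nZ_i(\hat\theta)
\le\tau\|w\|_1+\tau\|h\|_2+\frac1n .
\end{equation}
Since $\|\hat\beta\|_1-\|\beta_0\|_1\ge\|w_{S^c}\|_1-\|w_S\|_1$, it follows that
\begin{equation}\label{eq:split}
\risk+(\lambda-\tau)\|w_{S^c}\|_1\le(\lambda+\tau)\|w_S\|_1+\tau\|h\|_2+\frac1n .
\end{equation}
Every vector $w$ satisfies
\begin{equation}\label{eq:conefree}
\|w_S\|_1\le\kappa\sqrt s\,\|\varphi(w)\|_{Q_n}+\tfrac16\|w_{S^c}\|_1 .
\end{equation}
Indeed, the first term suffices inside the cone of Condition~\ref{con:re}, because $\|w_S\|_1\le\sqrt s\|w_S\|_2$, and the second suffices outside it.

Put $R=(\lambda+\tau)\kappa\sqrt s$. From $\lambda\ge2\tau$ we have $(\lambda+\tau)/6\le(\lambda-\tau)/2$ and $\tau\le R/3$. Insert \eqref{eq:conefree} into \eqref{eq:split}. Then use Cauchy--Schwarz, inequality \eqref{eq:margin} at $\hat\theta$, and $ab\le\frac34a^2+\frac13b^2$:
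\begin{align*}
\risk+\frac{\lambda-\tau}{2}\|w_{S^c}\|_1
&\le R\Bigl(\|\varphi(w)\|_{Q_n}+\frac13\|h\|_2\Bigr)+\frac1n\\
&\le\frac{\sqrt{10}}{3}Rc_0\sqrt{\risk}+\frac1n
\ \le\ \frac34\risk+\frac{10}{27}R^2c_0^2+\frac1n .
\end{align*}
Subtract $\frac34\risk$, multiply by $4$, and recall that $w_{S^c}=\hat\beta_{S^c}$:
\[
\risk+2(\lambda-\tau)\|\hat\beta_{S^c}\|_1\le\frac{40}{27}R^2c_0^2+\frac4n .
\]
The right side is at most $\frac32R^2c_0^2$ for $n$ large enough, because $nR^2\ge n\lambda_*^2\to\infty$. This proves \eqref{eq:main}. Taking $\tau=T\lambda_0$ gives \eqref{eq:original}. \qed

\section{Proofs of Theorems~\ref{thm:slow} and \ref{thm:group}}

For Theorem~\ref{thm:slow}, take $\tau=\lambda_*\le\lambda$ in \eqref{eq:basic}, which uses only the event $\mathcal T$. Then apply $\|w\|_1\le\|\hat\beta\|_1+\|\beta_0\|_1$ and $\|h\|_2\le2K\sqrt q$.

For Theorem~\ref{thm:group}, observe that
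\[
\|w\|_1/\sqrt q\le\|w\|_\G,\qquad
\|w\|_\G=\|w_S\|_\G+\|w_{S^c}\|_\G,\qquad
\|w_S\|_\G\le\sqrt s\,\|w_S\|_2 .
\]
These facts and the triangle inequality are the only properties of the penalty norm used in the two preceding proofs. Both therefore apply to $\|\cdot\|_\G$, on the same event $\mathcal T$. \qed

\section{Proofs of Lemma~\ref{lem:margin} and Corollary~\ref{cor:fisher}}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Regard $\varepsilon_i$ as a function of $v=\psi_i-\psi_i(\theta_0)$ on the given ball. Expanding the log-density and taking expectations gives $\varepsilon_i=\frac12\langle v,I_iv\rangle+O(\|v\|_2^3)$, uniformly in $i$. There is no linear term, because the Kullback--Leibler divergence is minimal at $v=0$. Hence, for a small constant $\rho$, we have $\varepsilon_i\ge\frac38c_F^{-2}\|v\|_2^2$ when $\|v\|_2\le\rho$. Under identifiability, every $\theta\in\tT$ with $\|v\|_2>\rho$ satisfies $\varepsilon_i\ge\alpha\ge\alpha\|v\|_2^2/(4qK^2)$. Averaging over $i$ proves (a) and (b).
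\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fisher}]
Appendix~\ref{app:main} uses \eqref{eq:margin} only at $\hat\theta$, and $\frac32\cdot\frac83=4$. By Lemma~\ref{lem:margin}(a), it is enough to show that $\max_i\|\psi_i(\hat\theta-\theta_0)\|_2\le\rho$ on $\mathcal T$. In case (a) this is assumed.

In case (b), \eqref{eq:main} holds on $\mathcal T$ with the constant of Lemma~\ref{lem:margin}(b). It gives $\risk=O(\kappa^2s\lambda^2)$ and $\|w_{S^c}\|_1=O(\kappa^2s\lambda)$. By \eqref{eq:margin} and \eqref{eq:conefree}, $\|w\|_1+\|h\|_2=O(\kappa^2s\lambda)$. Therefore
\[
\max_i\|\psi_i(\hat\theta-\theta_0)\|_2\le\max_i\|\x_i\|_\infty\|w\|_1+\|h\|_2\to0 .\qedhere
\]
\end{proof}

\end{document}
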